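# SPECTRAL BEHAVIOR OF COMPLEX KERNEL MATRICES UNDER GENERAL COVARIANCES, ARBITRARY SAMPLE SIZES AND HEAVY TAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The asymptotic eigenvalue distribution of inner product kernel matrices is determined for complex observations that may be correlated, improper and non-Gaussian. For bounded kernels only second moments are needed, and no relation is imposed between the sample size $n$ and the dimension $p$. For white observations with $n\asymp p^\ell$, the resulting equation has maximal degree $3$ in the real case, $\ell+3$ in the proper case and $\lfloor(\ell+2)^2/4\rfloor+2$ in the improper case. The limit is also found for power law entries of infinite variance. At tail index $2$ it changes, although the inner products remain asymptotically Gaussian. Below $2$, the transitions move to $n\asymp(p\log p)^\ell$ and the limit is described by a Mellin transform.

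**Index Terms**— Kernel matrices, improper observations, polynomial regime, heavy tails, limiting spectrum.

## 1. INTRODUCTION

Many learning algorithms access the data only through a matrix of non-linear functions of pairwise inner products. The spectrum of this matrix governs their performance, which explains the interest in its high dimensional behavior.

For real data, El Karoui [1] studied a scaling in which only the behavior of the kernel near the origin matters. Anisotropic extensions of that model beyond $n\asymp p$ appear in [2, 3]. Cheng and Singer [4] normalized the inner products to be of order one, and obtained a cubic equation for white Gaussian data with $n\asymp p$. Do and Vu [5] removed Gaussianity, while Lu and Yau [6] and Misiakiewicz [7] reached $n\asymp p^\ell$ for particular distributions. The closest general result is that of Dubova, Lu, McKenna and Yau [8], which covers all polynomial regimes for real i.i.d. entries with all moments finite. Related tensor models with dependent isotropic entries are treated in [9].

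For complex data, Mestre, Pereira and Gregoratti [10] showed that the equation becomes quartic. Their observations are white, circularly symmetric and Gaussian, with $n\asymp p$. Kanazawa [11] recently studied complex random feature matrices, also for Gaussian entries in the proportional regime. Random features with heavy tailed weights were analyzed by Guionnet and Piccolo [12].

Measured signals, however, are often correlated, improper or impulsive. Theorem 1 below removes the whiteness, circularity, Gaussianity and proportionality assumptions of [10] simultaneously, and contains the limit laws of [8, 10] as particular cases. Theorem 2 treats infinite variance, and shows that the second moment is the exact threshold on the scale of power tails. To the best of our knowledge, both results are new even for real observations. They concern the global spectrum and give no rates of convergence.

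Several ingredients are borrowed. The Hermite expansion comes from [4], the reduction to multilinear forms follows [8], and the combination of leave-one-out identities with concentration of quadratic forms is classical [13]. The logarithmic normalization of heavy tailed products is known from [14], and the periodization in Appendix C is the usual device behind Szegő-type theorems.

## 2. PROBLEM STATEMENT AND DEFINITIONS

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb C^p$ be i.i.d., and let $k$ be a fixed Borel function with $k(z^*)=k(z)^*$. For a scale $\sigma>0$ specified below, we consider the Hermitian matrix $\mathbf K$ with entries

$$K_{ij}=\frac1{\sqrt n}\,k\!\left(\frac{\mathbf x_i^H\mathbf x_j}{\sigma}\right)\delta_{i\ne j}.\tag{1}$$

We write $s=\mathbf x_1^H\mathbf x_2/\sigma$. The dimension, the scale and the law of the observations depend on $n$, and limits are taken as $n\to\infty$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ denote the operator (or Euclidean), Hilbert–Schmidt and mean square norms. Eigenvalues are counted with multiplicity.

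Given a finite measure $\nu$ on $\mathbb R$, let $\xi_\nu$ be the probability measure whose Stieltjes transform $m_\nu(z)=\int(\lambda-z)^{-1}d\xi_\nu(\lambda)$ is the unique solution in $\mathbb C^+$ of

$$-\frac1m=z+\int\frac{m}{1+\theta m}\,d\nu(\theta),\qquad z\in\mathbb C^+\tag{2}$$

(see Lemma 1). These are the centered freely infinitely divisible laws of finite variance [15].

### 2.1. Orthogonal polynomials

For $\tau\in[0,1]$, put $\sigma_1^2=(1+\tau)/2$, $\sigma_2^2=(1-\tau)/2$ and $\zeta=\sigma_1U_1+\mathrm i\sigma_2U_2$, where $U_1,U_2$ are independent standard real Gaussians. Using the monic Hermite polynomials $He_q$, define

$$a_{q,r}=\mathbb E[k(\zeta)He_q(U_1)He_r(U_2)],\qquad v_\ell=\sum_{q+r=\ell}\frac{|a_{q,r}|^2}{q!\,r!},\qquad\omega_\ell=\sum_{r>\ell}v_r .$$

Then $a_{q,r}^*=(-1)^ra_{q,r}$ and $\sum_{\ell\ge1}v_\ell=\operatorname{Var}k(\zeta)$.

## 3. MAIN RESULTS

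We make the following assumptions.

**(As1)** $\mathbf x_i=\mathbf M\mathbf g_i$, where $\mathbf M\in\mathbb C^{p\times d}$ is deterministic and the $\mathbf g_i\in\mathbb R^d$ are i.i.d. with zero mean and identity covariance. The entries of $\mathbf g_i$ split into independent blocks of size at most two. Their squares are uniformly integrable over all entries and all $n$.

**(As2)** The covariance $\mathbf C=\mathbf M\mathbf M^H$ and the pseudo-covariance $\tilde{\mathbf C}=\mathbf M\mathbf M^T$ satisfy $\|\mathbf C\|/\sigma\to0$ and $\|\tilde{\mathbf C}\|_F^2/\sigma^2\to\tau$, where $\sigma=\|\mathbf C\|_F$.

**(As3)** For each $\epsilon>0$ there is a bounded continuous $\varphi$ with $\|k(\zeta)-\varphi(\zeta)\|_2<\epsilon$ and $\limsup\|k(s)-\varphi(s)\|_2<\epsilon$.

Blocks of size two allow dependent real and imaginary parts. The first limit in (As2) asks only that the effective rank diverge, and the second always holds along subsequences.

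We will see that $s\to\zeta$ in law. Hence (As3) holds whenever $k$ is almost surely continuous at $\zeta$ and $|k(s)|^2$ is uniformly integrable. It also holds for kernels that can be approximated by polynomials in the same sense. This is the type of hypothesis used in [10], where it is phrased through the marginal laws of $\operatorname{Re}s$ and $\operatorname{Im}s$.

Let $\mathbf B=\mathbf M^H\mathbf M/\sigma$. Let $\mathbf E_1$ and $\mathbf E_2$ be its entrywise real and imaginary parts, each scaled to unit Frobenius norm, with $\mathbf E_2=\mathbf 0$ if $\tau=1$. Define

$$\mathbf T_\ell=\sum_{\mathbf j\in\{1,2\}^\ell}a_{\ell-r(\mathbf j),\,r(\mathbf j)}\;\mathbf E_{j_1}\otimes\cdots\otimes\mathbf E_{j_\ell},\tag{3}$$

where $r(\mathbf j)$ counts the indices equal to $2$. Since $\mathbf E_1$ is symmetric and $\mathbf E_2$ is antisymmetric, $\mathbf T_\ell$ is Hermitian and $\|\mathbf T_\ell\|_F^2=\ell!\,v_\ell$.

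**Theorem 1.** *Assume (As1)–(As3), with no relation between $n$ and $p$. With probability one, the Lévy distance between the empirical eigenvalue distribution of $\mathbf K$ and $\xi_{\nu_n}$ tends to zero, where*

$$\nu_n=\sum_{\ell\ge1}\frac1{\ell!}\sum_{\lambda\in\operatorname{spec}\mathbf T_\ell}\lambda^2\,\delta_{\sqrt n\lambda}.$$

*The Stieltjes transform of $\xi_{\nu_n}$ is the unique solution in $\mathbb C^+$ of*

$$-\frac1m=z+m\sum_{\ell\ge1}\frac1{\ell!}\operatorname{tr}\!\left[\mathbf T_\ell^2\,(\mathbf I+\sqrt n\,m\,\mathbf T_\ell)^{-1}\right].\tag{4}$$

*Proof.* See Appendices A and B. □

We say that *regime $(\ell,\gamma)$ holds relative to $N$* if $n/N^{\ell-1}\to\infty$ and $n/N^\ell\to\gamma\in[0,\infty)$, where $\ell\geq 1$ is an integer. Non-integer exponents correspond to $\gamma=0$.

**Remark 1.** Suppose that some finite measures converge weakly to a measure $\bar\nu_r$ with no atom at zero. In regime $(\ell,\gamma)$, their dilations by $\sqrt{n/N^r}$ converge vaguely. The limit is zero if $r<\ell$, the dilation of $\bar\nu_\ell$ by $\sqrt\gamma$ if $r=\ell$, and $\bar\nu_r(\mathbb R)\delta_0$ if $r>\ell$. By Lemma 1, $\xi_\nu$ is continuous under vague convergence with bounded mass.

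### 3.1. Recovering and extending the results for white observations

Let the entries of $\mathbf x_i$ be i.i.d. copies of a fixed $X$ with $\mathbb EX=0$ and $\mathbb E|X|^2=1$. After a rotation, which leaves $\mathbf K$ unchanged, $\rho=\mathbb EX^2$ lies in $[0,1]$. Then $\sigma=\sqrt p$, $\tau=\rho^2$ and, up to a permutation of coordinates, $\mathbf T_\ell=p^{-\ell/2}\mathbf I_{p^\ell}\otimes\boldsymbol\Theta_\ell$. Here $\boldsymbol\Theta_\ell$ is given by (3) with $\mathbf E_1,\mathbf E_2$ replaced by

$$\mathbf e_1=\frac{1}{\sqrt{2+2\rho^2}}\begin{pmatrix}1+\rho&0\\0&1-\rho\end{pmatrix},\qquad\mathbf e_2=\frac1{\sqrt2}\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

**Corollary 1.** *Assume (As3) and regime $(\ell,\gamma)$ relative to $p$. The empirical eigenvalue distribution converges weakly, almost surely, to the law determined by*

$$-\frac1m=z+\omega_\ell m+\frac m{\ell!}\operatorname{tr}\!\left[\boldsymbol\Theta_\ell^2(\mathbf I+\sqrt\gamma\,m\,\boldsymbol\Theta_\ell)^{-1}\right].\tag{5}$$

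*For $\gamma>0$, the largest algebraic degree of $m(z)$ over all kernels is $3$ if $\rho=1$, $\ell+3$ if $\rho=0$, and $\lfloor(\ell+2)^2/4\rfloor+2$ if $0<\rho<1$.*

*Proof.* Equation (5) follows from Theorem 1 and Remark 1. Suppose that $\boldsymbol\Theta_\ell$ has $D$ distinct nonzero eigenvalues. Then (5) expresses $z$ as a rational function of $m$ of degree at most $D+2$, with equality when $\omega_\ell>0$. By density, a bounded continuous kernel can realize any finite list of coefficients satisfying $a_{q,r}^*=(-1)^ra_{q,r}$. It therefore remains to maximize $D$.

If $\rho=1$, the only possible nonzero eigenvalue is $a_{\ell,0}$. If $\rho=0$, then $\mathbf e_1$ and $\mathbf e_2$ commute. The eigenvalues are then the arbitrary real numbers

$$\alpha_j=\mathbb E[\partial^j\bar\partial^{\ell-j}k(\zeta)],\qquad0\le j\le\ell,$$

with multiplicities $\binom\ell j$. The Wirtinger derivatives are understood through Gaussian integration by parts.

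Let $0<\rho<1$. The matrix $\boldsymbol\Theta_\ell$ commutes with permutations of the tensor factors, so Schur–Weyl duality gives

$$D\le\sum_{0\le r\le\ell/2}(\ell-2r+1)=\lfloor(\ell+2)^2/4\rfloor.$$

To attain this bound, take $a_{\ell,0}=1$, $a_{\ell-2,2}=\epsilon$ (if $\ell\ge2$), and the other coefficients of order $\ell$ equal to zero. At $\epsilon=0$ there are $\ell+1$ distinct positive eigenvalues, and the $j$-th eigenspace has a basis indexed by the $j$-subsets of $\{1,\dots,\ell\}$. On this space the perturbation compresses to a nonzero multiple of the adjacency matrix of the Johnson graph, which joins subsets differing by one exchange. That graph has diameter $\min(j,\ell-j)$, hence at least $\min(j,\ell-j)+1$ distinct eigenvalues. For small $\epsilon\neq0$, first order perturbation theory gives

$$D\ge\sum_{j=0}^\ell\big(\min(j,\ell-j)+1\big)=\lfloor(\ell+2)^2/4\rfloor.\qquad\square$$

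For $\rho=0$ and $\ell=1$, (5) is the quartic equation of [10], whose matrix is $\sqrt{n/p}\,\mathbf K$. For $\rho=1$ it is the equation of [8].

### 3.2. Observations of infinite variance

We now replace (As1) and (As2) by the following assumption.

**(As4)** The entries of $\mathbf x_i$ are i.i.d. copies of $R\vartheta$, where $R\ge0$ has a fixed law with $r^\beta\,\mathbb P(R>r)\to1$ as $r\to\infty$, for some $0<\beta\le2$. The phase $\vartheta$ is independent of $R$ and uniform on a closed subgroup $\mathbb U$ of the unit circle containing $-1$. We take $\sigma^\beta=p\log p$ if $\beta<2$, and $\sigma^2=\frac12p\log^2p$ if $\beta=2$.

This includes both real symmetric and circularly symmetric entries.

For $\beta=2$, set $\rho=\mathbb E\vartheta^2\in\{0,1\}$ and keep $\zeta,\omega_\ell,\boldsymbol\Theta_\ell$ as in Section 3.1. Let $\mathcal V$ be the operator on $L^2[0,1]$ with kernel $\sqrt2\,\mathbb 1\{u+u'\le1\}$. It has $\|\mathcal V\|_F=1$, eigenfunctions $\cos((j+\frac12)\pi u)$ and eigenvalues

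$$\mu_j=\frac{2\sqrt2\,(-1)^j}{(2j+1)\pi},\qquad j\ge0.$$

For $\beta<2$, let $d\vartheta$ be the uniform probability on $\mathbb U$, and let $\Pi$ be the image of $e^{-u}du\,d\vartheta$ on $\mathbb R\times\mathbb U$ under $(u,\vartheta)\mapsto e^{u/\beta}\vartheta$. Now $\zeta$ denotes the symmetric $\beta$-stable variable with Lévy measure $\Pi$. Writing $D_yk=k(\cdot+y)-k$, define

$$f_\ell(\mathbf u,\boldsymbol\vartheta)=e^{-(u_1+\dots+u_\ell)/2}\;\mathbb E[D_{y_1}\cdots D_{y_\ell}k(\zeta)],\qquad y_i=e^{u_i/\beta}\vartheta_i .$$

In this case we set $v_\ell=\|f_\ell\|_{L^2}^2/\ell!$ and $\omega_\ell=\sum_{r>\ell}v_r$.

By [16, Theorem 1.1], every square integrable functional $F$ of a Poisson process with intensity $\Pi$ satisfies $\operatorname{Var}F=\sum_{\ell\ge1}\|\mathbb ED^\ell F\|^2_{L^2(\Pi^\ell)}/\ell!$, where $D$ is the increment caused by adding a point. Hence again $\sum_{\ell\geq1} v_\ell=\operatorname{Var}k(\zeta)$. For $\boldsymbol\kappa\in\mathbb R^\ell$ and a character $j$ of $\mathbb U^\ell$, define in the $L^2$ sense

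$$\hat f_\ell(\boldsymbol\kappa,j)=\iint f_\ell(\mathbf u,\boldsymbol\vartheta)\,e^{-\mathrm i\boldsymbol\kappa^T\mathbf u}j(\boldsymbol\vartheta)^*\,d\mathbf u\,d\boldsymbol\vartheta .$$

This is a Mellin transform in the variables $|y_i|$.

**Theorem 2.** *Assume (As4), and (As3) with the corresponding $\zeta$. In each of the following cases, the empirical eigenvalue distribution of $\mathbf K$ converges weakly with probability one.*

*(a) If $\beta=2$ and regime $(\ell,\gamma)$ holds relative to $p$, the limit is given by (5) with $\boldsymbol\Theta_\ell$ replaced by $\boldsymbol\Theta_\ell\otimes\mathcal V^{\otimes\ell}$.*

*(b) If $\beta<2$ and regime $(\ell,\gamma)$ holds relative to $p\log p$, the Stieltjes transform of the limit is the unique solution in $\mathbb C^+$ of*

$$-\frac1m=z+\omega_\ell m+\frac m{\ell!}\sum_j\int_{\mathbb R^\ell}\frac{|\hat f_\ell(\boldsymbol\kappa,j)|^2}{1-\gamma m^2|\hat f_\ell(\boldsymbol\kappa,j)|^2}\,\frac{d\boldsymbol\kappa}{(2\pi)^\ell}.\tag{6}$$

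*Proof.* See Appendices A and C. □

The law $\xi_\nu$ determines $\nu$ through (2). If $\gamma>0$ and $\boldsymbol\Theta_\ell\ne\mathbf0$, the measure $\nu$ in (a) has infinitely many atoms, so the limit differs from that of Corollary 1. Finite variance therefore cannot be weakened to asymptotic Gaussianity of $s$. In (b), the proportional regime $n\asymp p$ has $\ell=1$ and $\gamma=0$, so every admissible kernel gives a semicircle law of variance $\operatorname{Var}k(\zeta)$.

## 4. PARTICULARIZATION TO SOME SPECIFIC MODELS AND KERNELS

### 4.1. Correlated proper observations

Let $\tilde{\mathbf C}=\mathbf0$ and $\|\mathbf C\|_F^2=p$, and suppose that $\mathbf C$ has bounded norm and a limiting eigenvalue distribution. Then $\mathbf B\mathbf B^T=\mathbf0$ and $\mathbf T_\ell=\mathbb E[(\mathbf B\partial+\mathbf B^T\bar\partial)^{\otimes\ell}k(\zeta)]$. Let $c$ be a product of $\ell$ independent draws from the limiting distribution. In regime $(\ell,\gamma)$ relative to $p$ we obtain

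$$-\frac1m=z+\omega_\ell m+\sum_{j=0}^\ell\frac1{j!(\ell-j)!}\,\mathbb E\,\frac{\alpha_j^2c^2m}{1+\sqrt\gamma\,\alpha_jc\,m}.$$

### 4.2. Quadratic polynomial

Take $k(z)=|z|^2$ and i.i.d. entries with a finite fourth moment, which ensures (As3). Here $\boldsymbol\Theta_2$ is the sum of the projections onto two unit vectors with inner product $\rho^2$. If $n/p^2\to\gamma>0$, then

$$-\frac1m=z+\frac m2\sum_\pm\frac{(1\pm\rho^2)^2}{1+\sqrt\gamma\,(1\pm\rho^2)m}.$$

### 4.3. Sign function

Take real observations with $\beta=1$ and $k(z)=\operatorname{sign}(\operatorname{Re}z)$. Then $\zeta$ is Cauchy with scale $\pi/2$, and $\mathbb ED_yk(\zeta)=\frac2\pi\arctan(2y/\pi)$. We use the identity $\int_0^\infty r^{-b-1}\arctan r\,dr=\pi/(2b\cos(\pi b/2))$ at $b=\frac12+\mathrm i\kappa$. For $n/(p\log p)\to\gamma$, it gives

$$-\frac1m=z+\Big(1-\frac{8\log2}{\pi^2}\Big)m+\frac{8m}{\pi}\int_{\mathbb R}\frac{d\kappa}{\pi(1+4\kappa^2)\cosh(\pi\kappa)-16\gamma m^2}.$$

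## 5. CONCLUSIONS

A single equation describes the global spectrum of complex kernel matrices for general covariances and pseudo-covariances, at every growth rate of the sample size. The known cubic and quartic equations are its simplest instances. For power law entries this description holds exactly as long as the variance is finite, and Theorem 2 gives the laws that replace it beyond that point.

## APPENDIX A. REDUCTION TO THE INTEGRAL OPERATOR

Fix $z\in\mathbb C^+$ and put $\eta=\operatorname{Im}z$. Constants $C$ never depend on $n$. Let $S_\nu(w)=\int(\theta-w)^{-1}d\nu(\theta)$, so that (2) reads $w=z+S_\nu(w)$ with $w=-1/m$.

For a self-adjoint Hilbert–Schmidt operator $\mathcal T$, put $\nu[\mathcal T]=\sum_{\lambda\in\operatorname{spec}\mathcal T}\lambda^2\delta_{\sqrt n\lambda}$. For measures of bounded mass, write $\nu\simeq\nu'$ if $S_\nu-S_{\nu'}\to0$ on $\mathbb C^+$. By Montel's theorem, this convergence is locally uniform.

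**Lemma 1.** *(i) Let $\nu(\mathbb R)\le v$. The equation $w=z+S_\nu(w)$ has a unique solution $w_\nu\in\mathbb C^+$, and $-1/w_\nu$ is the Stieltjes transform of a probability measure. These measures form a tight family. If $\operatorname{Im}w\ge\eta$, then*

$$|w-w_\nu|\le C_{\eta,v}\,|w-z-S_\nu(w)|.$$

*(ii) For self-adjoint Hilbert–Schmidt operators, uniformly in $\theta\ge0$ and in $w$ in compact subsets of $\mathbb C^+$,*

$$\big|\operatorname{tr}\mathcal T^2(\theta\mathcal T-w)^{-1}-\operatorname{tr}\mathcal T'^2(\theta\mathcal T'-w)^{-1}\big|\le C(\|\mathcal T\|_F+\|\mathcal T'\|_F)\|\mathcal T-\mathcal T'\|_F.$$

*Proof.* (i) Any solution has $\operatorname{Im}w\ge\eta$. The map $w\mapsto z+S_\nu(w)$ sends $\{\operatorname{Im}w>\eta/2\}$ into a compact subset of itself. By the Schwarz–Pick lemma its iterates converge to a unique fixed point, which is therefore analytic in $z$. The bound $|w_\nu-z|\le v/\eta$ gives $\mathrm iy/w_\nu(\mathrm iy)\to1$ as $y\to\infty$, uniformly in $\nu$. This yields the representation and the tightness.

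Let $\delta=|w-z-S_\nu(w)|$. If $\delta>\eta/2$, use $|w-w_\nu|\le\delta+2v/\eta$. Otherwise, put $I(w)=\int|\theta-w|^{-2}d\nu$. Taking imaginary parts gives $I(w)<1$ and $I(w_\nu)\le1-\eta^2/(\eta^2+v)$. The claim follows because, by Cauchy–Schwarz, $|w-w_\nu|\le\delta+|w-w_\nu|\sqrt{I(w)I(w_\nu)}$.

(ii) The function $h(\lambda)=\lambda^2/(\theta\lambda-w)$ satisfies $|h'(\lambda)|\le C|\lambda|$, since $|\theta\lambda/(\theta\lambda-w)|\le1+|w|/\operatorname{Im}w$. Integrate $\frac d{du}\operatorname{tr}h(\mathcal T_u)=\operatorname{tr}[h'(\mathcal T_u)(\mathcal T-\mathcal T')]$ along $\mathcal T_u=\mathcal T'+u(\mathcal T-\mathcal T')$. □

We will use the Efron–Stein inequality [17, Theorem 3.1]. It states that a function $f$ of independent variables satisfies $\operatorname{Var}f\le\sum_a\mathbb E|f-f_a|^2$. Here $f_a$ is either $f$ with its $a$-th variable resampled, or any function not depending on that variable.

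Let $x$ have independent components, let $y,y'$ be independent copies of $x$, and let $x^{(a)}$ be $x$ with component $a$ resampled. For a kernel $F$, define

$$\Delta_a(y)=F(y,x)-F(y,x^{(a)}),\qquad\Lambda(y,y')=\sum_a\Delta_a(y)\Delta_a(y')^*,$$

and consider the condition

$$\mathbb E\Lambda(y,y)^2=O(1),\qquad\mathbb E|\Lambda(y,y')|^2\to0.\tag{7}$$

**Proposition 1.** *Let the Hermitian kernel $F$ be a fixed finite linear combination of uniformly bounded kernels satisfying (7). Suppose that its integral operator $(\mathcal T\phi)(x)=\mathbb E_y[F(x,y)\phi(y)]$ satisfies $\|\mathcal T\|\to0$. Let $K_{ij}=F(x_i,x_j)\delta_{i\ne j}/\sqrt n$ and $m_{\mathbf K}(z)=n^{-1}\operatorname{tr}(\mathbf K-z)^{-1}$. Then $\mathbb Em_{\mathbf K}(z)-m_{\nu[\mathcal T]}(z)\to0$.*

*Proof.* Let $\mathbf G=(\mathbf K-z)^{-1}$. Let $\mathbf G'$ be the resolvent after deleting index $1$, and let $\mathbf k=(K_{j1})_{j\ge2}$. Then

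$$G_{11}=-\frac1{z+q},\qquad q=\mathbf k^H\mathbf G'\mathbf k,\qquad|q|\le C,\quad\operatorname{Im}q\ge0.$$

The same formula shows that all diagonal entries of $\mathbf G$ and $\mathbf G'$ are bounded away from zero.

Put $F_x=F(\cdot,x)$. For a bounded operator $\mathcal R$, the function $H_{\mathcal R}(x,y)=\langle F_x,\mathcal RF_y\rangle$ is the kernel of $\mathcal T\mathcal R\mathcal T$ and is bounded by $C\|\mathcal R\|$. Let $\mathbf H_{\mathcal R}=(H_{\mathcal R}(x_i,x_j))_{i,j}$, diagonal included, and let $\mathbf H'_{\mathcal R}$ be its minor without index $1$. Set

$$\Phi(\mathcal R)=\tfrac1n\mathbb E\operatorname{tr}\mathbf G\mathbf H_{\mathcal R},\qquad\Phi'(\mathcal R)=\tfrac1n\mathbb E\operatorname{tr}\mathbf G'\mathbf H'_{\mathcal R}.$$

*Step 1: $\operatorname{Var}q\to0$.* Resampling component $a$ of $x_1$ changes $\mathbf k$ to $\mathbf k-\mathbf d_a$, and changes $q$ to $q_a$, where

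$$q-q_a=\mathbf d_a^H\mathbf G'\mathbf k+\mathbf k^H\mathbf G'\mathbf d_a-\mathbf d_a^H\mathbf G'\mathbf d_a.$$

Let $\mathbf D$ have columns $\mathbf d_a$, and let $\|\mathbf D\|_{S_4}=\|\mathbf D\mathbf D^H\|_F^{1/2}$ be its Schatten 4-norm. Then

$$\sum_a|q-q_a|^2\le C\big(\|\mathbf D\|_{S_4}^2+\|\mathbf D\|_{S_4}^4\big).$$

For a single kernel satisfying (7), we have $\mathbb E\|\mathbf D\|_{S_4}^4\le\mathbb E|\Lambda(y,y')|^2+\mathbb E\Lambda(y,y)^2/n\to0$. The triangle inequality extends this to $F$. Hence $\mathbb E\operatorname{Var}_{x_1}q\to0$.

Next, $\mathbb E_{x_1}q=n^{-1}\operatorname{tr}\mathbf G'\mathbf H'_{\mathcal I}$, where $\mathcal I$ is the identity. By the Schur complement formula, deleting a further index $l$ changes this quantity by $(\mathbf G'\mathbf H'_{\mathcal I}\mathbf G')_{ll}/(nG'_{ll})$. Therefore

$$\operatorname{Var}(\mathbb E_{x_1}q)\le Cn^{-2}\,\mathbb E\|\mathbf H'_{\mathcal I}\|_F^2\le C(\operatorname{tr}\mathcal T^4+1/n)\to0.$$

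With $w=z+\mathbb Eq=z+\Phi'(\mathcal I)$, we conclude that $\|G_{11}+1/w\|_2\to0$.

*Step 2: the equation for $w$.* Take $\mathcal R=(\sqrt n\mathcal T-w)^{-1}$. Both $\mathcal R$ and $\sqrt n\mathcal R\mathcal T=\mathcal I+w\mathcal R$ have bounded norm. Hence $\mathbf h=(H_{\mathcal R}(x_l,x_1))_{l\ge2}$ satisfies $\mathbb E\|\mathbf h\|^2\le n\|\mathcal T\mathcal R\mathcal T\|_F^2\le C$. Exchangeability and the identity $G_{1l}=-G_{11}(\mathbf k^H\mathbf G')_l$ give

$$\Phi(\mathcal R)=\mathbb E\big[G_{11}\big(H_{\mathcal R}(x_1,x_1)-\mathbf k^H\mathbf G'\mathbf h\big)\big].$$

The inner bracket is bounded in mean square, so $G_{11}$ may be replaced by $-1/w$ at a cost $o(1)$. Integrating over $x_1$ gives

$$\mathbb EH_{\mathcal R}(x_1,x_1)=S_{\nu[\mathcal T]}(w),\qquad\mathbb E\,\mathbf k^H\mathbf G'\mathbf h=\Phi'(\sqrt n\mathcal R\mathcal T)=w-z+w\Phi'(\mathcal R).$$

It follows that

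$$w-z-S_{\nu[\mathcal T]}(w)=w\big(\Phi(\mathcal R)-\Phi'(\mathcal R)\big)+o(1).$$

Finally, the deletion formula and exchangeability give

$$|\Phi(\mathcal R)-\Phi'(\mathcal R)|=\frac1{n^2}\Big|\mathbb E\sum_l\frac{(\mathbf G\mathbf H_{\mathcal R}\mathbf G)_{ll}}{G_{ll}}\Big|\le\frac{C\,\mathbb E\|\mathbf H_{\mathcal R}\|_F}{n^{3/2}}\le\frac C{\sqrt n}.$$

Since $\mathbb Em_{\mathbf K}=\mathbb EG_{11}$, Lemma 1(i) completes the proof. □

**Reduction of both theorems.** Changing one observation is a perturbation of rank at most two, so it changes $m_{\mathbf K}(z)$ by at most $C/n$. By the bounded differences inequality and Borel–Cantelli, $m_{\mathbf K}(z)-\mathbb Em_{\mathbf K}(z)\to0$ almost surely. In view of the tightness in Lemma 1, it suffices to identify $\mathbb Em_{\mathbf K}(z)$. We will repeatedly use the bound

$$|m_{\mathbf K}(z)-m_{\tilde{\mathbf K}}(z)|\le\eta^{-2}n^{-1/2}\|\mathbf K-\tilde{\mathbf K}\|_F.\tag{8}$$

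Each asserted equation has the form (2), with a measure $\nu(k)=\sum_{r\ge1}\nu^{(r)}(k)$ such that $\nu^{(r)}(k)$ has mass at most $v_r$. In Theorem 1, $\nu^{(r)}=\nu[\mathbf T_r]/r!$. In Theorem 2, $\nu^{(r)}$ is the limit described in Remark 1 for

$$\bar\nu_r=\frac1{r!}\sum_{\lambda\in\operatorname{spec}(\boldsymbol\Theta_r\otimes\mathcal V^{\otimes r})}\lambda^2\delta_\lambda\qquad\text{or}\qquad\bar\nu_r=\frac1{r!}\sum_j\int|\hat f_r|^2\,\frac{\delta_{|\hat f_r|}+\delta_{-|\hat f_r|}}2\,\frac{d\boldsymbol\kappa}{(2\pi)^r},\tag{9}$$

in cases (a) and (b) respectively. The objects $\mathbf T_r,\boldsymbol\Theta_r,\hat f_r$ are linear in $k$. Thus Lemma 1(ii), applied pointwise in case (b), together with Cauchy–Schwarz and $\sum_rv_r=\operatorname{Var}k(\zeta)$, gives

$$|S_{\nu(k)}(w)-S_{\nu(\varphi)}(w)|\le C\big(\|k(\zeta)\|_2+\|\varphi(\zeta)\|_2\big)\|k(\zeta)-\varphi(\zeta)\|_2.\tag{10}$$

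For $t\in\mathbb C$, write $\chi_t(y)=e^{\mathrm i\operatorname{Re}(t^*y)}$ and $\mathbb E\chi_t(\zeta)=e^{-\psi(t)}$. Appendices B and C show that $\mathbb E\chi_t(s)\to e^{-\psi(t)}$, so $s\to\zeta$ in law. The $\chi_t$ span a dense subspace of $L^2$ of any finite measure, so the function in (As3) can be taken to be a finite sum $\varphi=\sum_tc_t\chi_t$. We may also impose $\varphi(y^*)=\varphi(y)^*$ by symmetrization, because $s$ and $s^*$ have the same law. By (8), (10) and Lemma 1(i), it suffices to treat $k=\varphi$.

For this kernel we will verify three properties.

- **(P1)** Each kernel $\chi_t(s)$ satisfies (7).
- **(P2)** For each $t$ there are kernels $W_{0,t}=1,W_{1,t},\dots$, orthogonal in mean square, such that
$$\mathbb E|W_{r,t}|^2\to\frac{(2\psi(t))^r}{r!},\qquad\mathbb E[\chi_t(s)^*W_{r,t}]\to e^{-\psi(t)}\frac{(2\psi(t))^r}{r!}.$$
- **(P3)** For $r\ge1$, the integral operators $\mathcal T_r$ of $\sum_tc_te^{-\psi(t)}W_{r,t}$ are self-adjoint and have orthogonal ranges. Moreover, $\|\mathcal T_r\|\to0$ and $\nu[\mathcal T_r]\simeq\nu^{(r)}(\varphi)$.

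These properties imply the theorems. Indeed, (P2) gives

$$\Big\|\chi_t(s)-e^{-\psi(t)}\sum_{r\le J}W_{r,t}\Big\|_2^2\to1-e^{-2\psi(t)}\sum_{r\le J}\frac{(2\psi(t))^r}{r!}.$$

Hence the operator $\mathcal T$ of $F=\varphi(s)-\mathbb E\varphi(\zeta)$ satisfies $\lim_J\limsup_n\|\mathcal T-\sum_{r=1}^J\mathcal T_r\|_F=0$. By (P3) and Lemma 1(ii), $\|\mathcal T\|\to0$ and $\nu[\mathcal T]\simeq\nu(\varphi)$. By (P1), Proposition 1 applies to $F$, and Lemma 1(i) gives the asserted equation. Restoring the constant adds a rank one matrix and a shift of order $n^{-1/2}$, neither of which affects the limit.

## APPENDIX B. PROOF OF THEOREM 1

**Truncation.** Truncate each block $\mathbf g_a$ of a generic vector $\mathbf g$ at a large constant, then center and whiten it. By uniform integrability, this produces uniformly bounded blocks with $\mathbb E\|\mathbf g_a-\tilde{\mathbf g}_a\|^2\le\epsilon^2$. The variable $s=\mathbf g^T\mathbf B\mathbf g'$ changes by at most $2\epsilon$ in mean square norm. Since $\chi_t$ is Lipschitz and $\nu_n$ does not depend on the law of $\mathbf g$, (8) allows us to assume that the entries are uniformly bounded.

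The squared Frobenius norms of $\operatorname{Re}\mathbf B$ and $\operatorname{Im}\mathbf B$ have sum $1$ and difference $\operatorname{tr}\mathbf B\mathbf B^T=\|\tilde{\mathbf C}\|_F^2/\sigma^2$. Hence $\|\mathbf B-\sigma_1\mathbf E_1-\mathrm i\sigma_2\mathbf E_2\|_F\to0$, and we may likewise replace $\mathbf B$ by $\sigma_1\mathbf E_1+\mathrm i\sigma_2\mathbf E_2$. Then

$$\chi_t(s)=e^{\mathrm i\mathbf g^T\mathbf A_t\mathbf g'},\qquad\mathbf A_t=\sigma_1\operatorname{Re}(t)\mathbf E_1+\sigma_2\operatorname{Im}(t)\mathbf E_2,$$

with $\|\mathbf A_t\|_F^2=2\psi(t)$. By (As2), $\|\mathbf E_1\|$, $\|\mathbf E_2\|$ and $\|\mathbf A_t\|$ tend to zero. The identity $\mathbb E[e^{\mathrm iuU_1}He_q(U_1)]=(\mathrm iu)^qe^{-u^2/2}$ gives

$$\mathbf T_r=\sum_tc_te^{-\psi(t)}(\mathrm i\mathbf A_t)^{\otimes r}.\tag{11}$$

We drop the index $t$. Let $\mathbf v$ be $\mathbf A\mathbf g'$ or $\mathbf A^T\mathbf g'$, split into blocks $\mathbf v_a$, and put $b_a^2=\mathbb E\|\mathbf v_a\|^2$. Then $\sum_ab_a^2=2\psi$ and $\max_ab_a\to0$. Hoeffding's inequality gives $\mathbb E\|\mathbf v_a\|^j\le C_jb_a^j$ for every $j$. Also, $\operatorname{Var}\|\mathbf v\|^2\le C\|\mathbf A^T\mathbf A\|_F^2\to0$. Consequently, every moment of $\|\mathbf v\|$ is bounded, and

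$$\|\mathbf v\|^2\to2\psi,\qquad\max_a\|\mathbf v_a\|\to0\qquad\text{in probability.}\tag{12}$$

**Proof of (P1).** Take $\mathbf v=\mathbf A^Ty$ and $\mathbf v'=\mathbf A^Ty'$. Let $\tilde x_a$ be the resampled block, and put $u_a=\mathbf v_a^T(\tilde x_a-x_a)$ and $u_a'=\mathbf v_a'^T(\tilde x_a-x_a)$. Then

$$|\Lambda(y,y')|=\Big|\sum_a(1-e^{\mathrm iu_a})(1-e^{-\mathrm iu_a'})\Big|.$$

In particular $\Lambda(y,y)\le C\|\mathbf v\|^2$. The displayed sum differs from $\sum_au_au_a'$ by at most $C\sum_a(\|\mathbf v_a\|^3+\|\mathbf v'_a\|^3)$, whose mean square norm is $O(\sum_ab_a^3)=o(1)$. Conditioning on $y,y'$ gives

$$\mathbb E\Big(\sum_au_au_a'\Big)^2\le4\|\mathbf A\mathbf A^T\|_F^2+C\sum_ab_a^4\to0.$$

**Proof of (P2).** On $(\mathbb C^d)^{\otimes r}$, let $\mathbf S=\frac1{r!}\sum_\pi\pi$ be the average of the permutations of the factors. Let $\mathbf Q$ project onto the index tuples that lie in $r$ different blocks. These two projections commute.

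The vector $\mathbf Y_r=\mathbf Q\mathbf g^{\otimes r}/\sqrt{r!}$ has second moment matrix $\mathbf Q\mathbf S$. Its entries are orthogonal to those of $(\mathbf I-\mathbf Q)\mathbf g^{\otimes r}$ and of $\mathbf Y_{r'}$ for $r'\ne r$, because some block occurs exactly once in each product. With $\mathbf Y_r'$ built from $\mathbf g'$, define

$$W_r=\mathbf Y_r^T(\mathrm i\mathbf A)^{\otimes r}\mathbf Y_r'.$$

A union bound over pairs of indices in the same block gives $\|(\mathbf I-\mathbf Q)\mathbf A^{\otimes r}\|_F^2\le C\|\mathbf A\|^2$, and the same holds for $\mathbf A^T$. Thus

$$\|\mathbf Q\mathbf S\mathbf A^{\otimes r}\mathbf Q\mathbf S-\mathbf S\mathbf A^{\otimes r}\|_F\to0.\tag{13}$$

Letting $c$ range over the cycles of $\pi$, we obtain

$$\mathbb E|W_r|^2=\|\mathbf S\mathbf A^{\otimes r}\|_F^2+o(1)=\frac1{r!}\sum_\pi\prod_c\operatorname{tr}(\mathbf A^T\mathbf A)^{|c|}+o(1)\to\frac{(2\psi)^r}{r!}.$$

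Now take $\mathbf v=\mathbf A\mathbf g'$ and $y_a=\mathbf g_a^T\mathbf v_a$, and put

$$\tilde W_r=\mathbf Y_r^T(\mathrm i\mathbf v)^{\otimes r}/\sqrt{r!}=\sum_{|I|=r}\prod_{a\in I}\mathrm iy_a .$$

The difference $\tilde W_r-W_r$ is linear in $(\mathbf I-\mathbf Q)\mathbf g'^{\otimes r}$, so it is orthogonal to $W_r$. Since $\mathbb E|\tilde W_r|^2\le\mathbb E\|\mathbf v\|^{2r}/r!\to(2\psi)^r/r!$, it follows that $\|\tilde W_r-W_r\|_2\to0$. Finally,

$$\mathbb E_{\mathbf g}[\chi_t(s)^*\tilde W_r]=\sum_{|I|=r}\prod_{a\in I}\mathbb E_{\mathbf g}[\mathrm iy_ae^{-\mathrm iy_a}]\prod_{a\notin I}\mathbb E_{\mathbf g}e^{-\mathrm iy_a}.$$

The two types of factor equal $\|\mathbf v_a\|^2+O(\|\mathbf v_a\|^3)$ and $1-\frac12\|\mathbf v_a\|^2+O(\|\mathbf v_a\|^3)$. By (12), the expression tends in probability to $e^{-\psi}(2\psi)^r/r!$. It is bounded in mean square, so its expectation has the same limit. The case $r=0$ gives $s\to\zeta$ in law.

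**Proof of (P3).** By (11), $\mathcal T_r$ has kernel $\mathbf Y_r^T\mathbf T_r\mathbf Y_r'$. These operators are self-adjoint and have orthogonal ranges. The nonzero eigenvalues of $\mathcal T_r$ are those of $\mathbf Q\mathbf S\mathbf T_r\mathbf Q\mathbf S$. Hence $\|\mathcal T_r\|\to0$, and $\nu[\mathcal T_r]\simeq\nu[\mathbf S\mathbf T_r]$ by (13) and Lemma 1(ii). The next lemma finishes the proof.

**Lemma 2.** $\nu[\mathbf S\mathbf T_r]\simeq\nu[\mathbf T_r]/r!$.

*Proof.* The matrices $\mathbf E_1,\mathbf E_2$ need not commute, and their singular values may occupy many scales. We first separate these scales.

Put $\mathbf R=\mathbf E_1^T\mathbf E_1+\mathbf E_2^T\mathbf E_2$. Both $\mathbf E_i$ vanish on $\ker\mathbf R$, which we discard. Let $\mathbf P_j$ be the spectral projection of $\mathbf R$ for $(4^{-j-1},4^{-j}]$, and let $d_j$ be its rank. Then $\sum_jd_j4^{-j}\le8$ and $\|\mathbf E_i\mathbf P_j\|\le2^{-j}$. In particular,

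$$\|\mathbf P_j\mathbf E_i\mathbf P_{j'}\|_F^2=\|\mathbf P_{j'}\mathbf E_i\mathbf P_j\|_F^2\le d_j4^{-j'}\qquad(j<j').$$

Cut $\mathbb Z$ into windows of length $D$ with a uniformly random offset. The indices $j<j'$ are separated with probability at most $(j'-j)/D$. For some offset, therefore, deleting the blocks that join different windows changes each $\mathbf E_i$ by at most $CD^{-1/2}$ in Frobenius norm. Let $\mathbf T'$ be given by (3) with the modified matrices. It commutes with $\mathbf S$, and $\|\mathbf T'-\mathbf T_r\|_F\le CD^{-1/2}$.

By Lemma 1(ii), it suffices to prove the claim for $\mathbf T'$ with $D$ fixed. Put $h(\lambda)=\lambda^2/(\sqrt n\lambda-w)$. Since $S_{\nu[\mathbf S\mathbf T']}(w)=\frac1{r!}\sum_\pi\operatorname{tr}\pi h(\mathbf T')$, we must show that $\operatorname{tr}\pi h(\mathbf T')\to0$ for $\pi\ne\mathrm{id}$.

For a window $\Omega$ of dimension $d_\Omega>0$, put $b_\Omega=2^{-\min\Omega}$. Then

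$$\sum_\Omega d_\Omega b_\Omega^2\le8\cdot4^D,\qquad\max_\Omega b_\Omega^2\le4^D\|\mathbf R\|\to0.$$

The matrix $\mathbf T'$ is block diagonal over tuples $(\Omega_1,\dots,\Omega_r)$. Each block has the form $b\mathbf Z$, where $b=\prod_ib_{\Omega_i}$ and $\mathbf Z$ is a fixed linear combination of tensor products of contractions. In particular $\|\mathbf Z\|\le C$.

The functions $\lambda\mapsto h(b\lambda)/b^2$ are bounded and Lipschitz on $[-C,C]$, uniformly in $b$ and $n$. Each is therefore within $\epsilon$ of a polynomial whose degree and coefficients are bounded in terms of $\epsilon$.

Only tuples that are constant on the cycles of $\pi$ contribute to the trace. For such a tuple, the trace of $\pi$ times a tensor product of contractions factors over the cycles, and has modulus at most $\prod_cd_{\Omega_c}$. Consequently,

$$|\operatorname{tr}\pi h(\mathbf T')|\le\epsilon\,(8\cdot4^D)^r+C_\epsilon\prod_c\sum_\Omega d_\Omega b_\Omega^{2|c|}.$$

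Some cycle has length at least two, so the last term tends to zero. Letting $\epsilon\to0$ proves the lemma. □

## APPENDIX C. PROOF OF THEOREM 2

**Reduction to Pareto entries.** Let $X=e^{u/\beta}\vartheta$, with $u$ standard exponential, and let $X'$ be an independent copy. With $L=\beta\log\sigma\sim\log p$, put

$$Z=X^*X'/\sigma=e^{(u+u'-L)/\beta}\vartheta^*\vartheta'.$$

Quantile coupling realizes $R$ as a locally bounded function of $u$ with $Re^{-u/\beta}\to1$ as $u\to\infty$. The two versions of $s$ then differ by a sum of $p$ independent symmetric terms. Each term has modulus at most $\epsilon|Z|$ if both $u$ and $u'$ exceed a constant depending on $\epsilon$, and at most $C_\epsilon e^{\max(u,u')/\beta}/\sigma$ otherwise. Since $u+u'$ has density $ye^{-y}$, direct integration gives

$$\limsup p\,\mathbb E\min(1,\epsilon^2|Z|^2)\le C\epsilon^\beta,\qquad p\,\mathbb E\min(1,e^{2u/\beta}/\sigma^2)=O(1/\log p).$$

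Independent symmetric variables satisfy $\mathbb E\min(1,|\sum Y_a|^2)\le\sum\mathbb E\min(1,|Y_a|^2)$. The difference therefore tends to zero in probability. As $\chi_t$ is bounded and Lipschitz, (8) allows us to assume that the entries are distributed as $X$.

**One coordinate.** Let $h_t(X,X')=\chi_t(Z)-1$, regarded also as an integral operator. Put $b_t(X)=\mathbb E_{X'}|h_t|^2$. By the symmetry of the phases, $\mathbb E_{X'}h_t=-b_t(X)/2$ and $\mathbb E_Xh_t=-b_t(X')/2$. We claim that, for the explicit operators $h_t^\flat$ defined below,

$$p\|h_t\|_F^2\to2\psi(t),\qquad p\,\mathbb Eb_t^2\to0,\qquad p\|h_t-h_t^\flat\|_F^2\to0.\tag{14}$$

We identify $L^2(e^{-u}du\,d\vartheta)$ with $L^2(du\,d\vartheta)$ through multiplication by $e^{-u/2}$.

*Case $\beta<2$.* Let $N=p\log p=e^L$. The kernel of $h_t$ becomes $N^{-1/2}f^{(t)}(u+u'-L,\vartheta^*\vartheta')$, where

$$f^{(t)}(y,\vartheta)=e^{-y/2}\big(\chi_t(e^{y/\beta}\vartheta)-1\big),\qquad|f^{(t)}(y,\vartheta)|\le Ce^{-c|y|}$$

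for some $c>0$. Therefore

$$p\|h_t\|_F^2=\frac pN\iint(y+L)_+|f^{(t)}|^2\,dy\,d\vartheta\to\int|\chi_t-1|^2d\Pi=2\psi(t).$$

Schur's test gives $\|h_t\|\le CN^{-1/2}$, so $p\,\mathbb Eb_t^2=O(1/\log p)$.

Let $h_t^\flat$ have kernel $N^{-1/2}\sum_{i\in\mathbb Z}f^{(t)}(u+u'+iL,\vartheta^*\vartheta')$ for $u,u'\in[0,L]$, and zero elsewhere. The difference $\sqrt N|h_t-h_t^\flat|$ is at most $C(e^{-c(u+u')}+e^{-c(2L-u-u')})$ inside this square, and at most $Ce^{-c(u+u'-L)}$ outside it. Hence $\|h_t-h_t^\flat\|_F^2=O(1/N)$, which completes (14).

*Case $\beta=2$.* Let $h_t^\flat(X,X')=\mathrm i\operatorname{Re}(t^*Z)\,\mathbb 1\{u+u'\le\log p\}$. On this event $|Z|^2\le2/\log^2p$, and $p\,\mathbb E[|Z|^2;\,u+u'\le\log p]=1$. The Taylor remainder thus contributes $o(1)$ to $p\|h_t-h_t^\flat\|_F^2$. The complementary event contributes at most

$$Cp\int_{\log p}^\infty\min(1,e^{y-L})\,ye^{-y}\,dy=O\Big(\frac{\log\log p}{\log p}\Big).$$

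Rescale $u$ by $\log p$, and use the normalized functions $\operatorname{Re}\vartheta,\operatorname{Im}\vartheta$ as a basis (only the first if $\rho=1$). Up to a null block, and simultaneously for all $t$, this identifies $h_t^\flat$ with

$$\mathrm ip^{-1/2}\big(\sigma_1\operatorname{Re}(t)\mathbf e_1+\sigma_2\operatorname{Im}(t)\mathbf e_2\big)\otimes\mathcal V.\tag{15}$$

Thus $p\|h_t^\flat\|_F^2=2\psi(t)$. Since $\mathbb E_{X'}h_t^\flat=0$, all of (14) follows.

**Proof of (P1).** We have $|\Lambda(y,y')|=|\sum_a\delta_a(y)\delta_a(y')^*|$, where $\delta_a(y)=1-\chi_t(y_a^*(\tilde x_a-x_a)/\sigma)$. The summands are bounded and i.i.d. By symmetry,

$$\mathbb E_y\delta_a(y)=\tfrac12\mathbb E_y|\delta_a(y)|^2\le b_t(x_a)+b_t(\tilde x_a).$$

By (14), $\mathbb E|\delta_a(y)|^2=O(1/p)$, while the mean and the absolute second moment of $\delta_a(y)\delta_a(y')^*$ are both $o(1/p)$. This gives (7).

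**Proof of (P2).** Let $h_t^\circ$ be $h_t$ centered in each of its two variables. Then $\|h_t-h_t^\circ\|_F\le\|b_t\|_2=o(p^{-1/2})$. Define

$$W_{r,t}=\sum_{|I|=r}\prod_{a\in I}h_t^\circ(X_a,X_a').$$

Terms with different sets $I$ are orthogonal. Since $\chi_t(s)=\prod_a(1+h_t(X_a,X_a'))$, we have

$$\mathbb E|W_{r,t}|^2=\binom pr\|h_t^\circ\|_F^{2r},\qquad\mathbb E[\chi_t(s)^*W_{r,t}]=\binom pr\|h_t^\circ\|_F^{2r}\big(1-\tfrac12\|h_t\|_F^2\big)^{p-r}.$$

Now (14) gives (P2), including $s\to\zeta$ in law.

**Proof of (P3).** The terms indexed by different sets $I$ act on orthogonal subspaces. Up to a null block, $\mathcal T_r$ is therefore a direct sum of $\binom pr$ copies of $\sum_tc_te^{-\psi(t)}(h_t^\circ)^{\otimes r}$. Each copy is a compression of the operator with Hermitian kernel $\mathbb E_\zeta[D_{Z_1}\cdots D_{Z_r}\varphi(\zeta)]$, and has norm $O(p^{-r/2})$.

Replacing $h_t^\circ$ by $h_t^\flat$ changes the direct sum by $o(1)$ in Hilbert–Schmidt norm, by (14) and telescoping. By Lemma 1(ii), it remains to find the spectrum after this replacement.

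If $\beta=2$, then (15) and the computation leading to (11) identify each copy with $p^{-r/2}\boldsymbol\Theta_r\otimes\mathcal V^{\otimes r}$. Since $\binom prp^{-r}\to1/r!$, Remark 1 gives (P3) with the first measure in (9).

If $\beta<2$, note that $f_r=\sum_tc_te^{-\psi(t)}(f^{(t)})^{\otimes r}$. Each copy is then the self-adjoint operator on $L^2((\mathbb R/L\mathbb Z)^r\times\mathbb U^r)$ with kernel

$$N^{-r/2}f_r^{\rm per}(\mathbf u+\mathbf u',\boldsymbol\vartheta^*\boldsymbol\vartheta'),$$

where $f_r^{\rm per}$ is the periodization of $f_r$. For $\boldsymbol\kappa\in(2\pi/L)\mathbb Z^r$, it maps $e_{\boldsymbol\kappa,j}=e^{-\mathrm i\boldsymbol\kappa^T\mathbf u}j(\boldsymbol\vartheta)^*$ to $N^{-r/2}\hat f_r(\boldsymbol\kappa,j)\,e_{-\boldsymbol\kappa,j}$. Each pair $\pm\boldsymbol\kappa\ne\mathbf0$ thus contributes the two eigenvalues $\pm N^{-r/2}|\hat f_r(\boldsymbol\kappa,j)|$.

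Consider the measure $\sum\lambda^2\delta_{N^{r/2}\lambda}$, taken over the eigenvalues of the whole direct sum. Since $\binom prN^{-r}\sim1/(r!L^r)$, it is a Riemann sum for the second measure in (9), apart from the signs at $\boldsymbol\kappa=\mathbf 0$. The function $\hat f_r$ is continuous. The sums therefore converge on bounded cubes in $\boldsymbol\kappa$ and finite sets of $j$, and on such sets the terms with $\boldsymbol\kappa=\mathbf0$ are negligible.

The remaining mass is uniformly small, because the total masses also converge. Indeed, Parseval's identity and the exponential decay of $f_r$ give

$$L^{-r}\sum_{\boldsymbol\kappa,j}|\hat f_r(\boldsymbol\kappa,j)|^2=\|f_r^{\rm per}\|_{L^2}^2\to\|f_r\|_{L^2}^2 .$$

The measures thus converge weakly to $\bar\nu_r$, which has no atom at zero. Remark 1 gives (P3), and the proof is complete. □

## REFERENCES

[1] N. El Karoui, "The spectrum of kernel random matrices," *Annals of Statistics*, vol. 38, pp. 1–50, 2010.

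[2] P. Pandit, Z. Wang, and Y. Zhu, "Universality of kernel random matrices and kernel regression in the quadratic regime," arXiv:2408.01062.

[3] C. Kaushik, J. Romberg, and V. Muthukumar, "A general technique for approximating high-dimensional empirical kernel matrices," arXiv:2511.03892.

[4] X. Cheng and A. Singer, "The spectrum of random inner-product kernel matrices," *Random Matrices: Theory and Applications*, vol. 2, no. 4, 2013.

[5] Y. Do and V. Vu, "The spectrum of random kernel matrices: universality results for rough and varying kernels," *Random Matrices: Theory and Applications*, vol. 2, no. 3, 2013.

[6] Y. M. Lu and H.-T. Yau, "An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings," arXiv:2205.06308.

[7] T. Misiakiewicz, "Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression," arXiv:2204.10425.

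[8] S. Dubova, Y. M. Lu, B. McKenna, and H.-T. Yau, "Universality for the global spectrum of random inner-product kernel matrices in the polynomial regime," arXiv:2310.18280.

[9] F. Cheng and D. Mikulincer, "Marchenko–Pastur law for tensor powers of exchangeable unconditional vectors," arXiv:2607.21759.

[10] X. Mestre, R. Pereira, and D. Gregoratti, "Asymptotic spectral behavior of kernel matrices in complex valued observations," in *IEEE Data Science and Learning Workshop*, 2021.

[11] T. Kanazawa, "Widely linear Gaussian equivalence for complex-valued random features," arXiv:2611.37636.

[12] A. Guionnet and V. Piccolo, "Global law of conjugate kernel random matrices with heavy-tailed weights," arXiv:2502.18428.

[13] Z. Bai and W. Zhou, "Large sample covariance matrices without independence structures in columns," *Statistica Sinica*, vol. 18, pp. 425–442, 2008.

[14] R. Davis and S. Resnick, "Limit theory for the sample covariance and correlation functions of moving averages," *Annals of Statistics*, vol. 14, pp. 533–558, 1986.

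[15] H. Maassen, "Addition of freely independent random variables," *Journal of Functional Analysis*, vol. 106, pp. 409–438, 1992.

[16] G. Last and M. D. Penrose, "Poisson process Fock space representation, chaos expansion and covariance inequalities," *Probability Theory and Related Fields*, vol. 150, pp. 663–690, 2011.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
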